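# Long-run epistemic independence of permutable events under uniform positivity

Claude

*Autonomous unpublished manuscript*

This paper derives epistemic independence from a judgement of symmetry. We consider a credal set for an infinite sequence of events that is invariant under permutations, although its members need not be exchangeable, and whose conditional probabilities are bounded away from zero. We prove that, almost surely under every member of the set, the unobserved events become epistemically independent in the limit along a set of sample sizes of density one. Strong independence need not emerge, and examples show that neither the exceptional sample sizes nor the positivity assumption can simply be dropped. The result extends to variables with three values, and to any finite number of values if the model is exchangeable or each outcome is subject to contamination. For the other uniformly positive permutable models with finitely many values, we prove that any given degree of approximate independence is almost surely reached on a set of sample sizes of positive lower density.

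**Keywords:** credal set, de Finetti's theorem, dilation, epistemic independence, exchangeability, permutability

## 1. Introduction

Our aim is to find out which concept of independence for imprecise probabilities is produced by symmetry.

For precise probabilities, de Finetti [9] gave the answer. A subject whose beliefs do not depend on the order of the trials will come to regard future trials as stochastically independent, in the limit of a long sample. Independence therefore need not be assumed at the outset.

Imprecise probabilities admit several concepts of independence [3, 4]. *Epistemic independence* has a direct behavioural meaning, but Cozman and Walley [5] showed that it can violate the graphoid axioms of contraction and intersection. It is natural to ask whether it has a justification like de Finetti's, or whether symmetry leads to some other concept.

There are also two concepts of symmetry [6, 14]. A credal set is *exchangeable* when each of its members is invariant under permutations of the trials. It is *permutable* when only the set as a whole is invariant. Exchangeability expresses a belief that the trials are alike, whereas permutability says merely that the evidence does not distinguish them.

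Representation theorems for exchangeable models are due to Walley [14, section 9.5] and to de Cooman, Quaeghebeur and Miranda [8]. Cozman [4] uses exchangeability to examine the justification of strong independence. The closest earlier work is that of Epstein and Seo [10], who obtain representations of permutable models that satisfy further axioms. We impose no such axioms, and we study predictions instead of mixture representations.

The main result is Theorem 3, with its Corollary 1. Take any permutable model for events whose conditional probabilities are bounded away from zero, and update it by the generalized Bayes rule. Then, almost surely, every statement of epistemic irrelevance among future events holds in the limit along a set of sample sizes of density one. No stronger concept can be put in its place, because every epistemically independent model in this class occurs as a limit.

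The same conclusion holds for variables with three values. It holds for any finite number of values if the model is exchangeable, or if each outcome may be misreported with a fixed, arbitrarily small probability. In the remaining cases we fall short of density one, and prove positive lower density for each fixed accuracy (Theorem 1).

The classical proof uses convergence of predictive probabilities, and that is not available here. Observations can dilate a credal set [13], and the predictive models need not converge even along a set of density one. Section 4 shows instead that few vectors of sample counts allow an observation to lower an upper prevision appreciably. Section 5 shows that a sample cannot linger on those vectors, and that dilation must then be rare as well. Section 6 gives examples.

## 2. Credal sets and permutability

The variables $X_1,X_2,\ldots$ take values in $\mathcal X=\{1,\ldots,d\}$, where $d\ge2$. Events correspond to $d=2$. A *gamble* is a real function of finitely many of the variables.

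A *model* $\mathcal M$ is a non-empty, convex, weakly closed set of probability measures on $\mathcal X^{\mathbb N}$. It is compact, and its upper prevision is
$$\overline E[f]=\max_{P\in\mathcal M}E_P[f].$$
Models correspond one-to-one to coherent upper previsions on gambles, by the envelope theorem [14] and Kolmogorov's extension theorem. A sequence of models *converges* when the upper prevision of each gamble converges.

A model is *permutable* when
$$\overline E[f(X_{i_1},\ldots,X_{i_m})]=\overline E[f(X_1,\ldots,X_m)]$$
for all $f$ and all distinct indices $i_1,\ldots,i_m$. Equivalently, $\mathcal M$ is closed under finite permutations of the variables.

Let $\Delta$ be the simplex of distributions on $\mathcal X$. Under $P_\theta$, the variables are stochastically independent with common distribution $\theta\in\Delta$. De Finetti's theorem says that every exchangeable measure equals $\int P_\theta\,\mu(d\theta)$ for a unique probability measure $\mu$ on $\Delta$, its *mixing measure*.

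One class of permutable models allows for errors of observation. Let $\mathcal K$ be permutable and $0<\delta<1$. Choose $P\in\mathcal K$ and $\phi_1,\phi_2,\ldots\in\Delta$. Draw a sequence from $P$ and, independently for each $i$, replace its $i$th value with probability $\delta$ by a draw from $\phi_i$. We call the closed convex hull of all the resulting measures a *contaminated* model. It converges to $\mathcal K$ as $\delta\to0$.

We use two positivity conditions. A model is *positive* when every finite sample has positive lower probability. For $\eta>0$, let $\mathcal N_\eta$ be the set of measures satisfying
$$P(X_i=x,\ X_J=x_J)\ \ge\ \eta\,P(X_J=x_J)\tag{1}$$
for all $i$, all finite sets $J$ not containing $i$, and all values $x,x_J$. A measure or model is *uniformly positive* when it lies in some $\mathcal N_\eta$. Condition (1) is the bound on interaction used in [5, Example 5]. It is a uniform version of the finite energy condition of percolation theory [2].

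Let $\mathcal M$ be positive and permutable. A sample $(x_1,\ldots,x_n)$ has *count vector* $s=e_{x_1}+\cdots+e_{x_n}\in\mathbb N_0^d$, where $e_x$ is a unit vector, and we write $|s|=n$. The count vector of $(X_1,\ldots,X_n)$ is $S_n$.

The *predictive model* $\mathcal M_s$ consists of the conditional distributions of $(X_{n+1},X_{n+2},\ldots)$ given the sample, one for each $P\in\mathcal M$. By permutability it depends only on $s$, and the positions of the observed and predicted variables do not matter. It is again positive and permutable, and
$$(\mathcal M_s)_t=\mathcal M_{s+t}.\tag{2}$$
We write $\overline E_s$ for its upper prevision, and $\underline P_s(x)$ for its lower probability that a given variable equals $x$. If $\mathcal M\subseteq\mathcal N_\eta$, then $\mathcal M_s\subseteq\mathcal N_\eta$ and $\underline P_s(x)\ge\eta$.

## 3. Epistemic independence of predictive models

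For disjoint finite sets $A,B,C$, the variable $X_A$ is *epistemically irrelevant* to $X_B$ given $X_C$ when
$$\overline E[f(X_B)\mid x_A,x_C]=\overline E[f(X_B)\mid x_C]\tag{3}$$
for all $f,x_A,x_C$. We call a model *epistemically independent* when (3) holds for all such $A,B,C$. This is many-to-many independence in the terminology of [7]. By (2), a positive permutable model is epistemically independent exactly when $\mathcal M_{e_x}=\mathcal M$ for every $x$.

We measure the departure from independence by
$$\rho_m(\mathcal M)=\sup\Big\{\big|\overline E_t[f]-\overline E_u[f]\big|:\ |t|,|u|\le m,\ \ f:\mathcal X^m\to[0,1]\Big\}.$$
If $\rho_m(\mathcal M)\le\epsilon$, then every instance of (3) involving at most $m$ variables holds to within $\epsilon$, for gambles with values in $[0,1]$. Replacing $f$ by $1-f$ gives the same statement for lower previsions. Epistemic independence means that $\rho_m(\mathcal M)=0$ for all $m$.

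The *lower density* of a set $D$ of sample sizes is $\liminf_N|D\cap\{1,\ldots,N\}|/N$. It is called the *density* when the limit exists. Our first theorem applies to every finite $d$.

**Theorem 1.** For all $d,m$ and $\eta,\epsilon>0$ there is an integer $r$ such that every permutable model $\mathcal M\subseteq\mathcal N_\eta$ has the following properties.

1. There is a count vector $s$ with $|s|\le r$ and $\rho_m(\mathcal M_s)<\epsilon$.
2. Almost surely under every $P\in\mathcal M$, the set $\{n:\rho_m(\mathcal M_{S_n})<\epsilon\}$ has lower density at least $\eta^r/(r+1)$.

The proof applies the equality argument used for reverse decomposition in [5] to a minimal invariant set of models.

*Proof.* Let $\mathbb K$ be the space of permutable models contained in $\mathcal N_\eta$. Upper previsions are 1-Lipschitz on the separable space of gambles. Coherence, permutability and inclusion in $\mathcal N_\eta$ are preserved by pointwise limits. Hence $\mathbb K$ is compact and metrizable.

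By the generalized Bayes rule, $\overline E_{e_x}[f]$ is the zero of
$$\lambda\mapsto\overline E\big[I_{\{X_1=x\}}\,(f(X_2,X_3,\ldots)-\lambda)\big].$$
This function decreases at rate at least $\eta$. The maps $\mathcal M\mapsto\mathcal M_{e_x}$ are therefore continuous on $\mathbb K$, and so is $\rho_m$.

The closure of $\{\mathcal M_s:s\in\mathbb N_0^d\}$ is invariant under these maps. By compactness and Zorn's lemma, it contains a minimal non-empty closed invariant set $Z$. Fix a gamble $f$, and let $v$ be its largest upper prevision among the models in $Z$. Take a model in $Z$ that attains $v$, with upper prevision $\overline E{}'$, and a member $P$ that maximizes the expectation of $f(X_2,X_3,\ldots)$. Then
$$v=\sum_xP(X_1=x)\,E_P[f(X_2,X_3,\ldots)\mid X_1=x]\le\sum_xP(X_1=x)\,\overline E{}'_{e_x}[f]\le v.$$
All the weights are positive, so $\overline E{}'_{e_x}[f]=v$ for every $x$. The models that attain $v$ thus form a closed invariant set, which must be $Z$.

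As $f$ was arbitrary, $Z$ consists of one model. That model is epistemically independent, so some $\mathcal M_s$ has $\rho_m(\mathcal M_s)<\epsilon$. The open sets $\{\mathcal M:\rho_m(\mathcal M_s)<\epsilon\}$ therefore cover $\mathbb K$, and a finite subcover gives property 1.

For property 2, divide the sample sizes into blocks $\{n,\ldots,n+r\}$ and apply property 1 to $\mathcal M_{S_n}$. Given $X_1,\ldots,X_n$, the block contains a suitable sample size with probability at least $\eta^r$. The strong law for bounded martingale differences completes the proof. □

Theorem 1 leaves room for strong relevance at most sample sizes. Excluding that possibility takes a different argument.

## 4. Relevance over count vectors

In this section $\mathcal M$ is positive and permutable. Fix $f:\mathcal X^m\to[0,1]$, and define
$$V(s)=\overline E_s[f],\qquad \gamma(s)=\sum_x\underline P_s(x)\,\big(V(s)-V(s+e_x)\big)^+.$$
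The quantity $\gamma(s)\in[0,1]$ measures how far one more observation can lower the upper prevision of $f$. Also define
$$I(s)=\big[V(s),\,V(s)+\gamma(s)/2\big],\qquad h_n(s,v,\theta)=P_\theta\big(V(s+S_k)>v\text{ for }k=1,\ldots,n\big).$$

Call $P\in\mathcal M_s$ a *witness* for $s$ when $E_P[f(X_1,\ldots,X_m)]=V(s)$ and the later variables $X_{m+1},X_{m+2},\ldots$ are exchangeable under $P$. The mixing measure of a witness is that of these later variables.

The first lemma shows that if $V$ can fall at $s$, then a suitable random walk from $s$ has a chance of keeping $V$ above its initial value indefinitely.

**Lemma 1.** Every $s$ has a witness. If $\mu$ is the mixing measure of any witness, then
$$\int h_n(s,v,\theta)\,\mu(d\theta)\ \ge\ \gamma(s)/2\qquad\text{for all }v\in I(s)\text{ and }n\ge1.$$

*Proof.* The maximizers of $E_P[f]$ in $\mathcal M_s$ form a compact convex set that is closed under finite permutations of the later variables. Average one maximizer over the permutations of $X_{m+1},\ldots,X_{m+N}$. Any limit point as $N\to\infty$ is a witness.

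Given a witness $P$, let $T_k$ be the count vector of $X_{m+1},\ldots,X_{m+k}$, and let $R_k=E_P[f\mid X_{m+1},\ldots,X_{m+k}]$. This is a martingale in $[0,1]$. By permutability,
$$R_0=V(s),\qquad R_k\le V(s+T_k).\tag{4}$$
Consequently
$$E_P[(R_1-R_0)^+]=E_P[(R_0-R_1)^+]\ \ge\ \gamma(s).\tag{5}$$
Let $\tau$ be the first $k\ge1$ with $R_k\le v$. By (5) and optional stopping,
$$\gamma(s)/2\ \le\ E_P[(R_1-v)^+]=E_P\big[(R_{\min(\tau,n)}-v)\,I_{\{\tau>1\}}\big]\ \le\ P(\tau>n).$$
If $\tau>n$, then (4) gives $V(s+T_k)>v$ for $k=1,\ldots,n$. The probability of that event is $\int h_n\,d\mu$. □

The second lemma shows that, for a fixed $\theta$, few points can behave in this way. It is a form of Kac's recurrence identity [12]. A *cube of side $L$* is a set $B=a+\{0,\ldots,L-1\}^d$ with $a\in\mathbb N_0^d$.

**Lemma 2.** For every $v$, every $\theta$ and every cube $B$ of side $L$,
$$\sum_{s\in B:\,V(s)\le v}\ \sum_{n=1}^Lh_n(s,v,\theta)\ \le\ (2L)^d.$$

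*Proof.* Let $A=\{s\in\mathbb N_0^d:V(s)\le v\}$. Split each term according to the endpoint $z=s+S_n$, which lies in a cube of side $2L$. Reversing the order of the $n$ increments preserves their distribution. For fixed $z$ and $n$, the sum over $s$ therefore equals
$$P_\theta\big(z-S_n\in A\cap B,\ \ z-S_j\notin A\text{ for }0\le j<n\big).$$
These events are disjoint for different $n$, so each $z$ contributes at most one. □

The difficulty is that the measure $\mu$ in Lemma 1 depends on $s$, while Lemma 2 needs the same $\theta$ throughout the cube. We overcome it under any one of three conditions:

- **(a)** $d\le3$;
- **(b)** $\mathcal M$ is contaminated;
- **(c)** $\mathcal M$ is exchangeable.

**Theorem 2.** Suppose that $\mathcal M$ is positive and permutable, and satisfies (a), (b) or (c). Then the average of $\gamma$ over a cube of side $L$ tends to zero as $L\to\infty$, uniformly in the position of the cube. For an absolute constant $C$, the average is at most $CL^{-1/5}$ when $d=2$, and at most $C(\log(L+1))^{-1/3}$ when $d=3$.

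*Proof.* Let $\pi$ be a probability measure on $\Delta$. Integrating Lemma 2 against $\pi$, and over $v\in[0,2]$, gives
$$\sum_{s\in B}\sum_{n=1}^L\int_{I(s)}\int h_n(s,v,\theta)\,\pi(d\theta)\,dv\ \le\ 2(2L)^d.\tag{6}$$
Below, $c_d$ and $C_d$ denote positive constants that depend only on $d$.

*Case (a).* Write $\sqrt\theta$ for the unit vector with coordinates $\sqrt{\theta_x}$. If the event $F$ depends only on $X_1,\ldots,X_n$, then the triangle inequality in $\ell^2(\mathcal X^n)$ gives the standard Hellinger bound
$$\Big|\sqrt{P_\theta(F)}-\sqrt{P_\phi(F)}\Big|\le\Big(2-2\big\langle\sqrt\theta,\sqrt\phi\big\rangle^n\Big)^{1/2}\le\sqrt n\,\big\|\sqrt\theta-\sqrt\phi\big\|.\tag{7}$$
Let $\pi$ be the distribution of $(U_1^2,\ldots,U_d^2)$, where $U$ is uniform on the unit sphere. Taking absolute values of the coordinates of $U$ does not increase its distance from $\sqrt\phi$. So for every $\phi\in\Delta$ and $r\le1$,
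$$\pi\big\{\theta:\|\sqrt\theta-\sqrt\phi\|\le r\big\}\ge c_d\,r^{d-1}.$$

Fix $s$, $n$ and $v\in I(s)$. By Lemma 1, some $\phi$ has $h_n(s,v,\phi)\ge\gamma(s)/2$. By (7), $h_n(s,v,\theta)\ge\gamma(s)/8$ whenever $\|\sqrt\theta-\sqrt\phi\|^2\le\gamma(s)/(8n)$. Thus
$$\int h_n(s,v,\theta)\,\pi(d\theta)\ \ge\ c_d\,\big(\gamma(s)/8\big)^{(d+1)/2}\,n^{-(d-1)/2}.$$
Since $I(s)$ has length $\gamma(s)/2$, inequality (6) yields
$$\frac1{L^d}\sum_{s\in B}\gamma(s)^{(d+3)/2}\ \le\ C_d\Big(\sum_{n=1}^Ln^{-(d-1)/2}\Big)^{-1}.\tag{8}$$
The sum on the right is at least $\sqrt L$ when $d=2$, and at least $\log(L+1)$ when $d=3$. Jensen's inequality gives the stated bounds.

*Case (b).* Let $\pi$ be uniform on $\Delta$. The measures that generate $\mathcal M$ form a compact set. A bound on a conditional expectation is a linear inequality, so it passes to their closed convex hull. Hence $V(s)$ is attained by a generating measure, given by some $P\in\mathcal K$ and $\phi_1,\phi_2,\ldots$

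This value involves only the first $|s|+m$ variables. Averaging as in Lemma 1, we may take $P$ to be invariant under finite permutations of the remaining variables. We may also set $\phi_i=\phi$ for all $i>|s|+m$, where $\phi$ is drawn independently from $\pi$. Conditioning on the sample now gives a witness.

Its mixing measure is the distribution of $(1-\delta)\theta'+\delta\phi$, where $\theta'$ is the mixing variable of the uncontaminated later values and is independent of $\phi$. This distribution has density at most $\delta^{1-d}$ with respect to $\pi$. Lemma 1 therefore gives $\int h_n\,d\pi\ge\delta^{d-1}\gamma(s)/2$ for $v\in I(s)$, and (6) yields
$$\frac1{L^d}\sum_{s\in B}\gamma(s)^2\le\frac{C_d}{\delta^{d-1}L}.$$

*Case (c).* Fix $\epsilon>0$. It suffices to show that only $O(L^{d-1})$ points of $B$ have $\gamma(s)\ge3\epsilon$, with a constant that does not depend on $B$. Assign to each such point the multiple $v$ of $\epsilon$ for which $v-\epsilon<V(s)\le v$. There are finitely many of these values, and we fix one.

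Let $g(\theta)$ be the expectation of $f$ under $P_\theta$. It is continuous, so $K=\{g\ge v+\epsilon\}$ and $F=\{g\le v\}$ are disjoint compact sets. A witness for $s$ now has the form $\int P_\theta\,d\mu$, and $R_1$ is a conditional expectation of $g(\theta)$. By (5) and Jensen's inequality, $\int(g-V(s))^+d\mu\ge3\epsilon$. The integrand is at most $2\epsilon$ outside $K$, so $\mu(K)\ge\epsilon$.

Write $\theta^w=\prod_x\theta_x^{w_x}$, with $0^0=1$. For $\phi\in K$, the function $\theta\mapsto\theta^\phi$ has its unique maximum at $\phi$. Approximating the exponent by a rational vector with the same support, and clearing denominators, we obtain a non-zero $w\in\mathbb N_0^d$ with $\phi^w>\max_F\theta^w$. (The maximum is read as zero if $F$ is empty.) By compactness, there are open sets $O_1,\ldots,O_k$ covering $K$, and non-zero vectors $w_1,\ldots,w_k\in\mathbb N_0^d$, such that
$$a_i:=\inf_{O_i}\theta^{w_i}\ >\ b_i:=\max_F\theta^{w_i}.$$
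These choices do not depend on $s$.

Assign to $s$ an index $i$ with $\mu(K\cap O_i)\ge\epsilon/k$. Then
$$\int(g-v)\,\theta^{jw_i}\,d\mu\ \ge\ (\epsilon^2/k)\,a_i^j-v\,b_i^j\ >\ 0$$
for all $j\ge j_0$, where $j_0$ does not depend on $s$. By (4), $V(s+jw_i)>v$ for these $j$. Each progression with difference $w_i$ therefore contains at most $j_0$ points assigned to $(v,i)$. At most $|w_i|L^{d-1}$ such progressions meet $B$. □

## 5. Relevance along samples

A sample traces a single path through the count vectors, so in principle it could stay inside the sparse set where $\gamma$ is large. The next lemma excludes this for every uniformly positive measure, with no assumption of stationarity or exchangeability. Its proof combines a telescoping sum over scales with a local modification of the sample, in the spirit of [2].

**Lemma 3.** Let $Q\in\mathcal N_\eta$, $\psi:\mathbb Z^d\to[0,1]$ and $t\in\mathbb Z^d$. Then, $Q$-almost surely,
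$$\frac1N\sum_{n=1}^N\big(\psi(S_n+t)-\psi(S_n)\big)\to0.$$

*Proof.* Fix $x,y\in\mathcal X$, and let $\varphi(s)=\psi(s+e_x)-\psi(s+e_y)$.

*Step 1.* We show that, for $J\ge1$ and $N=4^J$,
$$E_Q\Big|\frac1N\sum_{n=1}^N\varphi(S_n)\Big|\ \le\ \Big(\frac{28d}{\eta J}\Big)^{1/2}+2^{1-J}.\tag{9}$$

For any sequence $(a_n)_{n\in\mathbb Z}$ in $[0,1]$, define
$$A_\ell(i)=\frac1\ell\sum_{n=i}^{i+\ell-1}a_n,\qquad D_\ell(i)=A_\ell(i)-A_\ell(i-\ell),\qquad W_\ell=\frac1N\sum_{i=1}^NA_\ell(i)^2.$$
The identity $D_\ell(i)^2=2A_\ell(i)^2+2A_\ell(i-\ell)^2-4A_{2\ell}(i-\ell)^2$ gives
$$\frac1N\sum_{i=1}^ND_\ell(i)^2\le4W_\ell-4W_{2\ell}+\frac{6\ell}N.$$
The sum of these bounds over $\ell=1,2,4,\ldots,2^{J-1}$ is at most 7.

For each $z\in\mathcal X$, take $a_n=\psi(S_n+e_z)$ when $n\ge1$ and $a_n=0$ otherwise, and call the resulting gamble $D^z_\ell(i)$. Then some $\ell<2^J$ satisfies
$$\frac1N\sum_{i=1}^N\sum_zE_Q\big[D^z_\ell(i)^2\big]\le\frac{7d}J.\tag{10}$$

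Let $H^{i\to x}$ denote a gamble $H$ evaluated with $X_i$ replaced by $x$. For $H\ge0$, condition (1) implies
$$\eta\,E_Q[H^{i\to x}]\le E_Q[H\,I_{\{X_i=x\}}]\le E_Q[H].\tag{11}$$
When $X_i=z$, this replacement leaves $S_n$ unchanged for $n<i$, and turns $S_n+e_z$ into $S_n+e_x$ for $n\ge i$. So, on the event $X_i=z$,
$$G(i):=\frac1\ell\sum_{n=i}^{i+\ell-1}\varphi(S_n)=D^z_\ell(i)^{i\to x}-D^z_\ell(i)^{i\to y}.$$
By (10) and (11), $N^{-1}\sum_iE_Q[G(i)^2]\le28d/(\eta J)$. The average of $G(1),\ldots,G(N)$ differs from that of $\varphi(S_1),\ldots,\varphi(S_N)$ by at most $2\ell/N$. This proves (9).

*Step 2.* Divide the sequence into blocks of length $4^J$. Given the earlier blocks, the distribution of the remaining variables is in $\mathcal N_\eta$. Thus (9), applied to a translate of $\psi$, bounds the conditional expectation of each block average. Apply the strong law for bounded martingale differences, and then let $J\to\infty$. It follows that $N^{-1}\sum_{n\le N}\varphi(S_n)\to0$ almost surely.

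*Step 3.* Applying Step 2 to translates of $\psi$ proves the lemma for every $t$ whose coordinates sum to zero. It remains to treat $t=e_1$, because these vectors together generate $\mathbb Z^d$.

Let $\bar\psi(s)$ be the average of $\psi\big(s+\sum_{x=2}^dk_x(e_x-e_1)\big)$ over integers $0\le k_x<r$. By what has been proved, replacing $\psi$ by $\bar\psi$ changes the average in the lemma by a quantity that tends to zero almost surely. Also $|\bar\psi(s+e_x)-\bar\psi(s+e_1)|\le1/r$ for all $s$ and $x$. So $\bar\psi(S_n+e_1)$ is within $1/r$ of $\bar\psi(S_{n+1})$, and the sum of $\bar\psi(S_{n+1})-\bar\psi(S_n)$ telescopes. Letting $r\to\infty$ completes the proof. □

We can now prove the main result. The measure that generates the data need not belong to the model, and the model's lower probabilities need to be bounded away from zero only along the observed sample.

**Theorem 3.** Suppose that $\mathcal M$ is positive and permutable, and satisfies (a), (b) or (c). Let $Q$ be a uniformly positive measure. For $Q$-almost every sequence that satisfies
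$$\inf_n\,\min_x\,\underline P_{S_n}(x)>0,\tag{12}$$
we have
$$\lim_{N\to\infty}\frac1N\sum_{n=1}^N\rho_m(\mathcal M_{S_n})=0\qquad\text{for every }m.\tag{13}$$

*Proof.* Fix $f$, and extend $V$ and $\gamma$ by zero to $\mathbb Z^d$. Call a sequence *null* when its running averages tend to zero. All the following statements hold almost surely.

Apply Lemma 3 to $\gamma$, and average over $t\in\{0,\ldots,L-1\}^d$. The upper limit of the running averages of $\gamma(S_n)$ is then at most the supremum of the averages of $\gamma$ over cubes of side $L$. By Theorem 2, $\gamma(S_n)$ is null. Under (12), it follows that $(V(S_n)-V(S_n+e_x))^+$ is null for each $x$.

By Lemma 3 applied to $V$, the sequence $V(S_n+e_x)-V(S_n)$ is null too. Since $|a|=a+2(-a)^+$, so is $|V(S_n+e_x)-V(S_n)|$.

Now apply Lemma 3 to the function $s\mapsto|V(s+e_x)-V(s)|$. It shows that $|V(S_n+t+e_x)-V(S_n+t)|$ is null for every count vector $t$. By the triangle inequality,
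$$\big|\overline E_{S_n+t}[f]-\overline E_{S_n+u}[f]\big|$$
is null for all count vectors $t$ and $u$.

This holds simultaneously for the countably many rational-valued $f$. Finitely many of them approximate all $f:\mathcal X^m\to[0,1]$ to any given accuracy, and upper previsions are 1-Lipschitz in $f$. Hence (13) holds. □

**Corollary 1.** Suppose that $\mathcal M$ is permutable and uniformly positive, and satisfies (a), (b) or (c). Almost surely under every $P\in\mathcal M$, there is a set $D$ of sample sizes, of density one, such that
$$\rho_m(\mathcal M_{S_n})\to0\quad\text{as }n\to\infty\text{ in }D,\qquad\text{for every }m.$$
The predictive models have limit points along $D$, and all of these are epistemically independent. Conversely, every epistemically independent model that satisfies the hypotheses occurs as such a limit.

*Proof.* Theorem 3 applies with $Q=P$, and (12) always holds. So the bounded non-negative sequence $\sum_m2^{-m}\rho_m(\mathcal M_{S_n})$ has running averages that tend to zero. Any such sequence tends to zero along a set of density one. The assertions about limit points follow from the compactness of $\mathbb K$ and the continuity of $\rho_m$. Finally, an epistemically independent permutable model equals all its predictive models. □

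## 6. Examples of permutable models

All three examples concern coin tosses, and $P_p$ denotes stochastically independent tosses with probability $p$ of heads. They establish the following points.

- The limit need not be strongly independent (Example 1).
- There can be infinitely many exceptional sample sizes, and there need not be a single limit (Example 2).
- Positivity alone is not sufficient for Theorems 1 and 3 (Example 3).

**Example 1.** Let $\mathcal M$ consist of the measures in $\mathcal N_{1/3}$ under which each toss is fair. Its marginal on three tosses is the second model in [5, Example 5], which violates the intersection axiom.

A distribution on finitely many tosses satisfies (1) with $\eta=1/3$ exactly when changing one toss changes the probability by a factor of at most 2. Such a distribution extends to a member of $\mathcal N_{1/3}$ by adding independent fair tosses.

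We claim that, when $|s|=n\ge m$, the models $\mathcal M_s$ and $\mathcal N_{1/3}$ have the same marginal on $m$ tosses. One inclusion is immediate. For the other, let $q$ be a distribution on $m$ tosses that satisfies the ratio bound. Write $q(y)\propto2^{b(y)}$, where $|b|\le m/2$ and changing one toss changes $b$ by at most 1.

Fix a sample $w$ with count vector $s$. For a sample $z$ that differs from $w$ in $k$ places, let $\beta(z)=1-2k/n$. Let $\bar y$ be $y$ with heads and tails interchanged, and define
$$P(z,y)\ \propto\ 2^{\,\beta(z)^+b(y)+\beta(z)^-b(\bar y)}.$$
Changing a toss in $y$ changes the exponent by at most 1, and changing a toss in $z$ changes it by at most $m/n\le1$. The distribution is unaffected by interchanging heads and tails everywhere, so each toss is fair. Thus $P$ extends to a member of $\mathcal M$. Since $P(y\mid w)=q(y)$, the claim follows.

The predictive models therefore converge, along every sample, to $\mathcal N_{1/3}$, the independent natural extension of the marginal interval $[1/3,2/3]$. This model contains a measure under which two tosses agree with probability $2/3$. Mixtures of product measures with marginals in that interval give at most $5/9$. So the limit is epistemically independent but not strongly independent.

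**Example 2.** This example uses a type of oscillation described by Berk [1]. Let $\mathcal M$ be the segment with endpoints $P_{1/2}$ and $(P_{1/3}+P_{2/3})/2$. It is exchangeable and lies in $\mathcal N_{1/3}$.

Whenever the sample has equally many heads and tails, $\mathcal M_s=\mathcal M$. The upper probability of heads is then $1/2$, and one more head raises it to $5/9$. Under $P_{1/2}\in\mathcal M$, it follows that $\rho_1(\mathcal M_{S_n})\ge1/18$ infinitely often. The set $D$ in Corollary 1 cannot be replaced by the set of all sample sizes.

When heads lead by a large margin, $\mathcal M_s$ is close to the segment from $P_{1/2}$ to $P_{2/3}$. When tails lead by a large margin, it is close to the segment from $P_{1/3}$ to $P_{1/2}$. By the arcsine law and the Hewitt–Savage zero-one law, each situation almost surely occurs on a set of upper density one. The predictive models therefore do not converge along any set of density one.

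**Example 3.** For each even $a\ge0$, define a measure $P^a$ using a hidden fair bit $C$. The first $a$ tosses, which we call the block, are fair and independent of each other and of $C$. If $C=0$, all the other tosses are fair and independent too. If $C=1$, every toss after $X_{a+1}$ is tails, while $X_{a+1}$ is heads when the whole block is heads and is fair otherwise.

Let $\mathcal M$ be the closed convex hull of all finite permutations of these measures. It is permutable, each sample of size $n$ has lower probability at least $2^{-n-1}$, and it contains $P_{1/2}=\lim_aP^a$.

Suppose that we observe $i$ heads and $j\ge1$ tails. If $i$ is even, take $a=i$, place the heads in the block, and place the tails after $X_{a+1}$. Then $C=1$ has conditional probability at least $2/3$. Predicting $X_{a+1}$ shows that the upper probability of heads is at least $5/6$.

If $i$ is odd, consider any even $a$ and any placement of the observations.

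- A toss after $X_{a+1}$ has conditional probability of heads at most $1/2$.
- A toss in the block has conditional odds on heads at most 2.
- For $X_{a+1}$, the probability is $1/2$ if a later head was observed. Otherwise all $i$ heads lie in the block and do not fill it. The block is then all heads with conditional probability at most $1/2$, so $X_{a+1}$ is heads with probability at most $3/4$.

These bounds pass to the closed convex hull, so the upper probability of heads is at most $3/4$.

Hence $\rho_1(\mathcal M_s)\ge1/12$ once a tail has been seen, and $\rho_2(\mathcal M_s)\ge1/12$ for every $s$. Uniform positivity cannot be replaced by positivity in Theorem 1, and (12) cannot be omitted from Theorem 3.

## 7. Conclusion

For uniformly positive models of events, permutability leads to epistemic independence much as exchangeability leads to stochastic independence. The subject needs no judgement of independence, and no belief that the trials are governed by a common chance. She is nevertheless almost sure that her predictions will approach epistemic independence, outside a set of sample sizes of density zero. This is an argument for the concept that does not depend on the graphoid axioms. Example 1 shows that the same argument is not available for strong independence.

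One case remains open. When $d\ge4$ and the model is neither exchangeable nor contaminated, we have proved only the positive lower density in Theorem 1. The series in (8) converges in that case, so our estimate does not give density one. The difficulty is to bound a set of lattice points each of which has its own direction of escape from the set, a question that resembles the Nikodym-type problems studied in [11].
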